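# Rate-Optimal and Efficient Estimation of Realized GARCH-Itô Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the GARCH parameter of the realized GARCH-Itô model can be estimated from $n$ days of $m$ noisy prices each, when the jump and noise distributions are unknown. The quasi-maximum likelihood estimator has rate $n^{-1/2}+m^{-1/4}$ and is known to be asymptotically normal for $n=o(m^{1/2})$. We construct an estimator with rate $n^{-1/2}+(m^{1/2}\log m)^{-1}$ and show that this rate is minimax whenever $n$ grows at most polynomially in $m$. For $n=o(m\log^2m)$ the estimator is asymptotically normal and attains the semiparametric efficiency bound, which we obtain in closed form. This growth condition is also necessary for any estimator to have such a limit uniformly over the model.

## 1 Introduction

GARCH models describe volatility from day to day, whereas Itô processes describe prices within a day. Kim and Wang (2016) joined the two in one continuous-time model. Song et al. (2021) added price jumps and an intraday pattern, obtaining the realized GARCH-Itô model. Its conditional daily volatility follows a recursion of the type introduced by Hansen et al. (2012), driven by integrated volatility and jump variation. For the parameter $\theta=(\omega^g,\alpha^g,\beta^g,\gamma)$ of this recursion, their quasi-maximum likelihood estimator (QMLE) has error $O_p(n^{-1/2}+m^{-1/4})$ and is asymptotically normal if $n^2/m\to0$.

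The same rate appears in the overnight model of Kim et al. (2023) and the contagion model of Oh and Kim (2021). Song (2026) needs only $n=o(m)$ under noise. That result concerns a network model whose recursion has no jump term, and it uses high-level conditions on the errors of the realized measures. We know of no weaker growth condition for noisy prices in this family, and of no lower bound showing which condition is needed.

In this paper we answer that question for the realized GARCH-Itô model. First, we lower the term $m^{-1/4}$ to $(m^{1/2}\log m)^{-1}$, uniformly over the jump law, the noise law and the leverage. Second, we prove asymptotic normality for $n=o(m\log^2m)$, with the efficient covariance matrix. This matrix is smaller than that of the QMLE. Third, we prove matching lower bounds. In particular, $\theta$ can be estimated uniformly at rate $n^{-1/2}$ if and only if $n=O(m\log^2m)$.

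The obstacle is that very small jumps resemble a constant added to the variance. The model is closed under such a shift, and only the intercept $\omega^g$ changes. We therefore estimate the model up to a shift, and then estimate the shift from short windows after each opening.

Several ingredients come from earlier work. We use pre-averaging (Jacod et al., 2009) with multi-scale weights (Zhang, 2006), lagged instruments against measurement error (Hansen and Lunde, 2014), and a co-jump statistic of the kind studied by Jacod and Todorov (2010). Characteristic functions were used to separate diffusion from jumps by Belomestny and Reiss (2006), Jacod and Todorov (2014) and, under noise, Bull (2014). The closest precedent for our logarithmic factor is Jacod and Reiss (2014). For noise-free Lévy processes on a fixed interval, they use a frequency enlarged by the square root of a logarithm, and they obtain a lower bound by exchanging Brownian variance for small jumps. We adapt both ideas to noisy data over a long span, with a stochastic volatility that the jumps themselves drive.

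Section 2 recalls the model. Section 3 presents the estimator, its asymptotic theory and the lower bounds, and Section 4 concludes. The Appendix contains the proofs.

## 2 Realized GARCH-Itô model

Let $B$ and $W$ be Brownian motions with correlation $\rho\in[-1,1]$. For day $i$ and $t\in[0,1]$ write
$$v_{i,t}=\sigma^2_{i-1+t},\quad I_{i,t}=\int_0^tv_{i,s}ds,\quad J^{(r)}_{i,t}=\sum_{i-1<s\le i-1+t}(\Delta X_s)^r,\quad Z_{i,t}=W_{i-1+t}-W_{i-1},$$
and put $J=J^{(2)}$. When one day is under discussion we drop $i$ and measure all times from its opening. Negative times then refer to the previous day.

**Definition 1** (Song et al., 2021). The log price $X$ follows a realized GARCH-Itô model if $dX_t=\sigma_tdB_t+L_td\Lambda_t$ and, on every day,
$$v_t=v_0+\gamma t^2(\omega_1+v_0)-t(\omega_2+v_0)+\alpha I_t+\beta J_t+\nu(1-t)Z_t^2.\tag{2.1}$$
The jump part is compound Poisson with Lévy measure $F$ of total mass $\lambda$. The jump part, $(B,W)$ and $\sigma_0^2$ are independent.

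The drift is zero, as in the estimation theory of Song et al., and we take $X_0=0$. Put $\kappa_r=\int x^rF(dx)$, $\omega=\gamma\omega_1-\omega_2$ and $\eta=\nu-\omega_2$. Then (2.1) reads
$$v_t-(1-t)v_0=\eta t(1-t)+\alpha I_t+\omega t^2+\gamma t^2v_0+\beta J_t+U_t,\qquad U_t=\nu(1-t)(Z_t^2-t).\tag{2.2}$$
Let $\varrho_j=\sum_{l\ge0}\alpha^l/(l+j)!$ and $\varrho=\varrho_1-\varrho_2+2\gamma\varrho_3$. The GARCH parameter is $\theta=(\omega^g,\alpha^g,\beta^g,\gamma)=\Gamma(\omega,\eta,\kappa_2,\alpha,\beta,\gamma)$, where
$$\omega^g=(\varrho_1-\varrho_2+2\varrho_3)\omega+(1-\gamma)\{(\varrho_2-2\varrho_3)\eta+\varrho_2\beta\kappa_2\},\quad\alpha^g=\varrho\alpha,\quad\beta^g=\varrho\beta.\tag{2.3}$$
This is formula (2.7) of Song et al. in the present notation. Write $\phi=\alpha^g+\gamma$ and $e_1=(1,0,0,0)^T$.

**Proposition 1.** *Suppose $E\sigma_0^2$ and $\kappa_4$ are finite and $\alpha>0$.*

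*(a) (Song et al., 2021) The conditional mean $h_i=E[I_{i,1}|\mathcal F_{i-1}]$ satisfies $h_{i+1}=\omega^g+\gamma h_i+\alpha^gI_{i,1}+\beta^gJ_{i,1}$.*

*(b) We have $\sigma_i^2=\phi\sigma_{i-1}^2+\zeta_i$, where the $\zeta_i$ are i.i.d., $\zeta_i$ is independent of $\mathcal F_{i-1}$, and $\operatorname{Var}\zeta_i\ge\beta^2\kappa_4$.*

*(c) If functions $(v,I,J)$ satisfy (2.2) and $b\in\mathbb R$, then $(v_t+b,\,I_t+bt,\,J_t-bt)$ satisfies (2.2) with $\omega,\eta$ replaced by*
$$\omega^b=\omega+(1-\alpha+\beta-\gamma)b,\qquad\eta^b=\eta+(1-\alpha+\beta)b.$$
*Moreover, $\Gamma(\omega^b,\eta^b,\kappa_2-b,\alpha,\beta,\gamma)=\theta+(1-\phi+\beta^g)\,b\,e_1$.*

## 3 Parameter estimation

### 3.1 The model set-up and local volatility estimators

We observe $Y_{j/m}=X_{j/m}+\epsilon_{j/m}$ for $1\le j\le nm$, with no noise at integer times. Our estimator does not use these exact daily prices, but the lower bounds allow their use. The filtration $\mathcal F_t$ includes the noise up to time $t$.

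Let $k=\lceil m^{1/2}\rceil$ and $H=11k/m$. At a grid time $t$ define the pre-averaged return
$$R_{t,l}=\frac1l\sum_{j=1}^l\big(Y_{t+(l+j)/m}-Y_{t+j/m}\big).$$
Let $w_1,\dots,w_5$ solve the Vandermonde system $\sum_rw_rr^p=1\{p=1\}$, $p=-2,\dots,2$. For $0\le t\le1-H$, with $\underline t=\lfloor mt\rfloor/m$, put
$$S_t(f)=\frac m{2k}\sum_{r=1}^5w_rf(R_{\underline t,rk}).$$
For $1-H<t\le1$ put $S_t=2S_{t-H}-S_{t-2H}$. We use the functions
$$f_0(x)=6u_0^{-2}(1-\cos u_0x),\quad u_0=m^{1/32},\qquad f_r(x)=(r+1)x^r,\quad r=2,4,6.$$

Fix a smooth kernel $K$ supported in $[1,2]$, with $\int K=1$ and $\int s^jK(s)ds=0$ for $1\le j\le63$. With bandwidth $\varpi=m^{-1/64}$, define
$$\hat I_t=\int_0^tS_s(f_0)ds,\qquad\hat J_t=\int_0^tS_s(f_2)ds-\hat I_t,\qquad\hat v_t^\pm=\int K(s)S_{t\pm\varpi s}(f_0)ds.$$
Set $\hat v_t=\hat v_t^+$ for $t\le1/2$ and $\hat v_1=\hat v_1^-$. The statistics $(\hat v_t,\hat I_t,\hat J_t)$ turn out to be almost unbiased for the shifted triple in Proposition 1(c), with
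$$b=\int\!\!\int_0^1f_0(gx)\,dg\,F(dx)\in[0,\,12\lambda m^{-1/16}].\tag{3.1}$$

### 3.2 Estimation based on the intraday structure

#### 3.2.1 Estimation procedure

Below, "ave" denotes the average over days $i=2,\dots,n$. The estimator is set to zero when it is undefined, for example when $m$ is too small for the windows to fit.

*Step 1: the jump coefficient.* A price jump $L$ raises the variance by $\beta L^2$. We therefore take $\hat\beta=\operatorname{ave}\Psi^{(4)}/\operatorname{ave}\Psi^{(6)}$, where
$$\Psi^{(4)}=\int_{1/3}^{2/3}S_t(f_4)(\hat v_t^+-\hat v_t^-)dt,\qquad\Psi^{(6)}=\int_{1/3}^{2/3}S_t(f_6)dt.$$

*Step 2: the shifted model.* The error $U_t$ in (2.2) vanishes at $t=1$, and $U_t/t$ averages out on a logarithmic time scale. Put $t_0=m^{-1/512}/2$ and
$$\mathcal L_0f=\frac{512}{\log m}\int_{t_0}^{1/2}\frac{f(t)}{t^2}dt,\qquad\mathcal L_1f=f(1).$$
Let $x_t=(t(1-t),\hat I_t,t^2,t^2\hat v_0)^T$, and take $z_i=\hat v_{i-1,1}$ as an instrument. Define $\tilde p=(\tilde\eta,\hat\alpha,\tilde\omega,\hat\gamma)^T$ by the four linear equations
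$$\operatorname{ave}\binom1z\mathcal L_j\big\{\hat v_t-(1-t)\hat v_0-\hat\beta\hat J_t-x_t^T\tilde p\big\}=0,\qquad j=0,1.\tag{3.2}$$
Then put $\tilde\theta=(\tilde\omega^g,\hat\alpha^g,\hat\beta^g,\hat\gamma)=\Gamma(\tilde\omega,\tilde\eta,\operatorname{ave}\hat J_1,\hat\alpha,\hat\beta,\hat\gamma)$.

*Step 3: the shift.* For $r=1,2,3$ let
$$\psi_r=\frac{2r^2k^2+1}{3rkm},\qquad d_r=\frac{6m}{2r^2k^2+1},\qquad\xi_{t,r}=\psi_r^{-1/2}R_{t,rk}.$$
If $\tau^2$ is the noise variance, then in the absence of jumps $\xi_{t,r}$ has conditional variance close to $v_t+\tau^2d_r$. We form a pilot estimate of this variance from the end of the previous day. With $N_0=\lceil m^{1/6}\rceil$, $\ell=N_0H$ and $k_0=\lceil m^{1/3}\rceil$, let
$$\hat\varphi_r=\frac1{N_0}\sum_{j=1}^{N_0}\cos\xi_{-jH,r},\qquad\Xi=\frac1{k_0}\sum_{j=1}^{k_0}(Y_{-j/m}-Y_{-\ell-j/m}),$$
$$\chi=1\{|\Xi|\le m^{-1/12},\ \min_r\hat\varphi_r\ge e^{-s_*/2}\}.$$
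The constant $s_*$ is specified below. The indicator $\chi$ discards a day if its pilot window contains a visible jump or its variance is high. When $\chi=1$, put $\hat s_r=-2\log\hat\varphi_r\in[0,s_*]$.

We need the classical central difference coefficients
$$c_{q,a}=\frac1{a^2}\prod_{1\le j\le q,\ j\ne a}\frac{j^2}{j^2-a^2}=\frac{2(-1)^{a-1}(q!)^2}{a^2(q-a)!(q+a)!},\qquad1\le a\le q.$$
The second expression and Lagrange interpolation give
$$|c_{q,a}|\le2a^{-2},\qquad\sum_ac_{q,a}a^{2j}=1\{j=1\}\quad(1\le j\le q).\tag{3.3}$$

Let $w_1',w_2',w_3'$ solve $\sum w_r'=1$ and $\sum w_r'r=\sum w_r'd_r=0$. These weights are bounded for large $m$, because $d_r\to3r^{-2}$. With $u^2=\log m/(1800s_*)$ and $N_1=\lceil m^{1/10}\rceil$, define on $\{\chi=1\}$
$$V_{t,r}=\hat s_r+\frac2{u^2}\sum_{a=1}^6c_{6,a}\big\{1-e^{a^2u^2\hat s_r/2}\cos(au\xi_{t,r})\big\},\qquad V=\sum_{r=1}^3\frac{w_r'}{N_1}\sum_{j=1}^{N_1}(2V_{jH,r}-V_{2jH,r}).$$
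The statistic $V$ is a second estimate of $v_0$, with a much smaller bias than $\hat v_0$. Our estimator is
$$\hat\theta=\tilde\theta-(1-\hat\alpha^g-\hat\gamma+\hat\beta^g)\,\hat b\,e_1,\qquad\hat b=\frac{\operatorname{ave}\chi(\hat v_0-V)}{\operatorname{ave}\chi}.\tag{3.4}$$

#### 3.2.2 Asymptotic theory

Write $\|\cdot\|_p$ for the $L_p$ norm. Fix constants $\underline c>0$ and $C_p\ge1$, $p=0,1,\dots$, and let $\mathcal P$ be the class of models that satisfy the following conditions.

**Assumption 1.**

(a) $\alpha,\beta,\gamma\in[\underline c,C_0]$, $\nu\in[0,C_0]$, $|\omega_1|,|\omega_2|\le C_0$ and $\phi\le1-\underline c$.

(b) $\inf_t\sigma_t^2\ge\underline c$ a.s., and $\|\sigma_0^2\|_p\le C_p$ for $p\ge1$.

(c) $\int|x|^pF(dx)\le C_p$ for $p\ge0$, and $\kappa_4\ge\underline c$.

(d) The noise variables at non-integer times are i.i.d., centered, and independent of all other variables, with $\|\epsilon\|_p\le C_p$ for $p\ge1$.

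Let $M=4\sup_{\mathcal P}\sup_iE\sigma_i^2$, which is finite by Proposition 1(b). In Step 3 we take any constant $s_*\ge M+3C_2^2+1$.

**Remark 1.** The lower bound in (b) holds if some $\underline v$ satisfies $\sigma_0^2\ge\underline v$, $\omega\ge(1-\gamma)\underline v$ and $(1-t+\gamma t^2)\underline v+\gamma\omega_1t^2-\omega_2t\ge\underline c$ on $[0,1]$. Unlike Song et al., we assume equal spacing, i.i.d. noise, moments of all orders, and positive lower bounds on $\sigma_t^2$ and $\kappa_4$. We do not assume stationarity or any property of realized measures. Jumps may be arbitrarily small, and $F$ need not have a density.

All stochastic orders and limits below are uniform over $\mathcal P$. That is, they hold along every sequence of models in $\mathcal P$ as $n,m\to\infty$.

**Theorem 1.** *Under Assumption 1, with no restriction linking $n$ and $m$,*
$$\|\hat\theta-\theta\|_{\max}=O_p\Big(\frac1{\sqrt n}+\frac1{\sqrt m\,\log m}\Big).$$
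*More precisely,*
$$\hat\theta-\theta=(1-\gamma)\varrho_2\beta\,(\operatorname{ave}J_1-\kappa_2)\,e_1+O_p\Big(\frac1{\sqrt{n\log m}}+\frac1{\sqrt m\,\log m}\Big),\tag{3.5}$$
*and the last three coordinates of $\hat\theta-\theta$ are $O_p\{(n\log m)^{-1/2}+m^{-3/4}\}$.*

**Theorem 2.** *Let $\varsigma^2=(1-\gamma)^2\varrho_2^2\beta^2\kappa_4$. Under Assumption 1, if $n=o(m\log^2m)$, then*
$$\sqrt n\,(\hat\theta-\theta)/\varsigma\overset d\to N(0,e_1e_1^T).\tag{3.6}$$
*The same holds with $\varsigma$ estimated by plugging in $\hat\alpha,\hat\beta,\hat\gamma$ and $\hat\kappa_4=\operatorname{ave}\int_0^1S_t(f_4)dt$.*

**Remark 2.** Where both limit theorems apply, the covariance $\varsigma^2e_1e_1^T$ is dominated by that of the QMLE. By the proof of Theorem 2 of Song et al., the QMLE has influence function
$$\tfrac12\mathsf B^{-1}h_i^{-2}\,\partial_\theta h_i\,(I_{i,1}-h_i),\qquad\mathsf B=\tfrac12E[h_i^{-2}\partial_\theta h_i\,\partial_\theta h_i^T].$$
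In the stationary regime $\partial h_i/\partial\omega^g=1/(1-\gamma)$, so $\frac12E[h_i^{-2}\partial_\theta h_i]=(1-\gamma)\mathsf Be_1$. By (A.1) below, $\operatorname{Cov}(I_{i,1},J_{i,1}|\mathcal F_{i-1})=\varrho_2\beta\kappa_4$. Hence the covariance between this influence function and the one in (3.5) is $\varsigma^2e_1e_1^T$. The covariance of the QMLE therefore equals $\varsigma^2e_1e_1^T$ plus the covariance of the difference of the two influence functions.

### 3.3 Lower bounds

Call $P_*\in\mathcal P$ *interior* if its upper bounds on $|\omega_1|$, $|\omega_2|$, $\|\sigma_0^2\|_p$ and $\int|x|^pdF$, and its lower bound on $\kappa_4$, hold with a factor 2 to spare. Given $\varepsilon>0$, a *neighborhood* $\mathcal N$ of $P_*$ consists of the models in $\mathcal P$ obtained by moving $\omega_1,\omega_2,\sigma_0^2$ by at most $\varepsilon$ and replacing $F_*$ by an $F$ with $\int(1+x^4)\,d|F-F_*|\le\varepsilon$.

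**Theorem 3.** *Let $P_*$ be interior, with $\rho=0$ and $N(0,\tau^2)$ noise, $\tau>0$. For every neighborhood $\mathcal N$ there is $c>0$ with the following property. For all $n\ge2$ and $m\ge1$ there are $P^+,P^-\in\mathcal N$ whose data laws are within $1/(3n)$ in total variation, while*
$$\omega^g(P^-)-\omega^g(P^+)\ge2c\,a_{n,m},\qquad a_{n,m}=\frac1{(\sqrt m+\log n)\log n}.$$
*Consequently every estimator $\check\omega$ satisfies $\sup_{P\in\mathcal N}P(|\check\omega-\omega^g|\ge c\,a_{n,m})\ge1/3$.*

**Theorem 4.** *Let $\mathcal N$ be a neighborhood of any interior $P_*$. For any sequence $m=m_n$, any estimators $\check\omega$ and any $x>0$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal N}P(\sqrt n\,|\check\omega-\omega^g|>x)\ge\Pr\{|N(0,\varsigma^2(P_*))|>x\}.$$

Thus the limit in Theorem 2 is efficient. The four theorems combine as follows.

**Corollary 1.** *Suppose $\mathcal P$ contains a model as in Theorem 3, and let $n,m\to\infty$.*

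*(a) If $n\le m^A$ for a fixed $A$, the minimax rate for $\theta$ over $\mathcal P$ is $n^{-1/2}+(m^{1/2}\log m)^{-1}$.*

*(b) A uniformly $\sqrt n$-consistent estimator of $\theta$ exists if and only if $n=O(m\log^2m)$.*

*(c) An estimator satisfying (3.6) uniformly over $\mathcal P$ exists if and only if $n=o(m\log^2m)$.*

## 4 Conclusion

The term $m^{-1/4}$ is the error in measuring the volatility of one day, and it does not limit the estimation of the GARCH parameter. The limit comes from small jumps, and it places the boundary for uniform root-$n$ inference at $n\asymp m\log^2m$. Below that boundary, the only unavoidable first-order error is the sampling variation of the mean jump variation.

Our estimator relies on the intraday equation (2.1), while the QMLE needs only the daily recursion. Its tuning exponents were chosen to keep the proofs short, and we make no claim about finite samples. When $n$ grows faster than every power of $m$, our upper and lower rates do not match, although parts (b) and (c) of Corollary 1 still hold. We also do not claim that the separate rate for $(\alpha^g,\beta^g,\gamma)$ in Theorem 1 is optimal.

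## A Appendix

Constants $C$ are free of $n$, $m$, the day, the time and the model in $\mathcal P$. We write $\xi=O_*(a)$ if, for each $p$, $\|\xi\|_p/a$ is bounded by such a constant. In the upper bounds $m$ is taken sufficiently large.

### A.1 Proof of Proposition 1

Equation (2.2) is a linear differential equation for $I$, so
$$I_t=\int_0^te^{\alpha(t-s)}\{(1-s+\gamma s^2)v_0+\omega s^2+\eta s(1-s)+\beta J_s+U_s\}ds.\tag{A.1}$$
Since $\int_0^1e^{\alpha(1-s)}s^jds=j!\varrho_{j+1}$, we get $h=\varrho v_0+2\varrho_3\omega+(\varrho_2-2\varrho_3)\eta+\varrho_2\beta\kappa_2$. Together with $v_1=\omega+\gamma v_0+\alpha I_1+\beta J_1$, this gives (a).

The last identity and (A.1) give (b), with
$$\zeta=\text{const}+\alpha\int_0^1e^{\alpha(1-s)}U_sds+\beta\int_0^1e^{\alpha(1-s)}dJ_s.$$
The two integrals are independent, and the last term has variance at least $\beta^2\kappa_4$.

The first claim in (c) follows by substitution, using $t=t^2+t(1-t)$. By (2.3), the change in $\omega^g$ is $b$ times
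$$\{\varrho+(1-\gamma)\varrho_2\}(1-\alpha+\beta)-\gamma(\varrho_1-\varrho_2+2\varrho_3)-(1-\gamma)\varrho_2\beta=\beta^g-\alpha^g+(1-\gamma)(\varrho_1-\alpha\varrho_2),$$
and $\varrho_1-\alpha\varrho_2=1$. ∎

### A.2 Proof of Theorem 1

If $e_i$ is $\mathcal F_i$-measurable, orthogonality of martingale differences gives
$$\|\operatorname{ave}e\|_1\le(n-1)^{-1/2}\max_i\|e_i\|_2+\max_i\|E[e_i|\mathcal F_{i-1}]\|_1.\tag{A.2}$$
We therefore bound the $L_2$ norm and the conditional mean of each daily error.

**Lemma 1.**

*(a) $\sup_{t\le1}v_t=O_*(1)$. The process $v^c=v-\beta J$ has oscillation $O_*((t-s)^{1/2})$ on $[s,t]$, and its $1/3$-Hölder constant is $O_*(1)$. Also $E[(v_t-v_s)^2|\mathcal F_s]=O_*(t-s)$ and $\|v_t-v_s\|_4\le C(t-s)^{1/4}$.*

*(b) For $s\le t\le1$, $E[v_t|\mathcal F_s]$ is affine in $(v_0,v_s,Z_s^2)$. Its coefficients are smooth in $(s,t)$ with bounded derivatives, and the coefficient of $v_s$ is $e^{\alpha(t-s)}$.*

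*(c) $\operatorname{ave}v_0\le M/4+o_p(1)$ and $\operatorname{ave}(v_0-\operatorname{ave}v_0)^2\ge\beta^2\kappa_4/4-o_p(1)$.*

**Proof.** Proposition 1(b) and Minkowski's inequality give $v_0=O_*(1)$. Then (A.1) and (2.2) bound $\sup_tv_t$. By Itô's formula,
$$dv_t=\{(2\gamma t-1)v_0+2\gamma\omega_1t-\omega_2+\alpha v_t+\nu(1-t-Z_t^2)\}dt+2\nu(1-t)Z_tdZ_t+\beta\,dJ_t.\tag{A.3}$$
The rest of (a) follows from the Burkholder–Davis–Gundy inequality, Kolmogorov's criterion and $E(J_t-J_s)^p\le C(t-s)$ for $p=2,4$. Conditional expectations in (A.3) satisfy a linear differential equation, whose solution gives (b).

The first claim in (c) follows from $|\operatorname{Cov}(\sigma_i^2,\sigma_j^2)|\le C\phi^{|i-j|}$. For the second, let $\bar v=\operatorname{ave}v_0$. Then
$$\{\zeta_i-(1-\phi)\bar v\}^2\le2(\sigma_i^2-\bar v)^2+2(\sigma_{i-1}^2-\bar v)^2.$$
Average over $2\le i\le n-1$. The left side is at least the empirical variance of the $\zeta_i$, which is $\operatorname{Var}\zeta_1+o_p(1)$. ∎

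For a grid time $t$ we have
$$R_{t,l}=\int g_sdX_s+\bar\epsilon,\tag{A.4}$$
where $g_s=\min(j,2l-j)/l$ on $(t+j/m,t+(j+1)/m]$ for $0\le j<2l$, and $g_s=0$ elsewhere. The averaged noise $\bar\epsilon$ is symmetric and independent of $\mathcal F_t$ and of the price and volatility. It satisfies $E\bar\epsilon^2=2\tau^2/l$, $E\bar\epsilon^4=12\tau^4/l^2+O(l^{-3})$ and $\bar\epsilon=O_*(l^{-1/2})$. Also $\int g_s^2ds=(2l^2+1)/(3lm)$.

**Lemma 2.** *Let $t\le1-H$ be a grid time and $t+H\le t'\le1$. Up to errors $O_*(m^{-7/8})$,*
$$E[S_t(f_0)|\mathcal F_t]=v_t+b,\qquad E[S_t(f_2)|\mathcal F_t]=v_t+\kappa_2,\qquad E[S_t(f_r)|\mathcal F_t]=\kappa_r\quad(r=4,6),$$
$$E[S_t(f_4)v_{t'}|\mathcal F_t]=\kappa_4E[v_{t'}|\mathcal F_t]+\beta\kappa_6e^{\alpha(t'-t)}.$$

**Proof.** Let $y_s=(s,v_0,v_s,Z_s)$. Let $G(y_s)$ be either $1$ or $E[v_{t'}|\mathcal F_s]$, and put $\Phi(x,y)=f(x)G(y)$. For $l\in\{k,\dots,5k\}$ we expand $Q_l=E[\Phi(R_{t,l},y_{t+2l/m})|\mathcal F_t]$.

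While the weight in (A.4) equals $g$, the process $(\int_t^sg\,dX,y_s)$ has generator
$$\mathcal A_g\Phi=\mathcal D\Phi+\tfrac12g^2v\,\partial_x^2\Phi+g\rho\sqrt v\,\partial_x\{\partial_z+2\nu(1-s)z\partial_v\}\Phi+\int\{\Phi(x+gL,v+\beta L^2)-\Phi\}F(dL).$$
Here $\mathcal D$ is the generator of the continuous part of $y$. It has polynomial coefficients and does not act on $x$. Unchanged arguments of $\Phi$ are suppressed.

For $j\le6$ we have $|f^{(j)}(x)|\le Cm^{1/8}(1+|x|)^6$. Every function below involves at most six derivatives of $f$. On $\{v\ge\underline c\}$ it is therefore bounded by $m^{1/8}$ times a fixed polynomial in $|x|$ and $|y|$.

Condition on $\bar\epsilon$ and apply Dynkin's formula three times. With $E_\epsilon$ denoting expectation over $\bar\epsilon$,
$$Q_l=E_\epsilon\Big[\Phi+\int\mathcal A_{g_s}\Phi\,ds+\iint_{s<s'}\mathcal A_{g_s}\mathcal A_{g_{s'}}\Phi\,ds\,ds'\Big](\bar\epsilon,y_t)+O_*(m^{1/8-3/2}),$$
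where the integrals run over $(t,t+2l/m]$.

Expand the three terms in $\bar\epsilon$, with remainders of order 6, 4 and 2 respectively. Odd powers have mean zero. The time integrals are Riemann sums in $g$, and we replace them by their limits. For $\int\mathcal A_{g_s}\Phi(0,y_t)ds$ the sum is the trapezoidal rule, whose error is of order $(l/m)l^{-2}$. The other two sums are of order $m^{-1}$, and their errors are of order $m^{-1}l^{-1}$. Including the factor $m^{1/8}$, we obtain
$$Q_l=\sum_{p=-2}^2q_pl^p+O_*(m^{1/8-3/2}),\qquad q_1=\frac2m\int_0^1\mathcal A_g\Phi(0,y_t)\,dg,$$
with coefficients $q_p$ free of $l$. Indeed, the first term supplies $l^{-1}$ and $l^{-2}$, the second supplies $l$ and $l^0$, and the third supplies $l^2$.

The weights $w_r$ retain only $q_1$, so the required conditional mean is $mq_1/2+O_*(m^{-7/8})$. Since $f(0)=f'(0)=0$,
$$\frac m2q_1=\frac{f''(0)}6v_tG(y_t)+\int\!\!\int_0^1f(gL)\,dg\;G(t,v_0,v_t+\beta L^2,Z_t)F(dL).$$
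Now use (3.1), Lemma 1(b) and $\int_0^1f_r(gL)dg=L^r$. ∎

**Lemma 3.** *Let $A(f)$ be $I$, $I+J$, $J^{(4)}$, $J^{(6)}$ for $f=f_0,f_2,f_4,f_6$ respectively. Then*
$$\sup_{t\le1}\Big\|\int_0^tS_s(f)ds-A_t(f)\Big\|_4\le Cm^{-1/16}.$$

**Proof.** First let $t\le1-H$, and fix $l=rk$. Split $R_{\underline s,l}=R_s^c+R_s^d$, where $R^d_s$ is the contribution of the price jumps. Then $R_s^c=O_*(m^{-1/4})$. Since there are at most $m$ grid points, $\max_s|R_s^c|=O_*(m^{-1/5})$.

The difference $f(R^c_s+R^d_s)-f(R^c_s)-f(R^d_s)$ vanishes unless the window contains a jump. The set of such $s$ has measure at most $H$ times the number of jumps. As $|f'(x)|\le C(1+|x|)^5$, this difference contributes $O_*(m^{-1/5})$ to $\frac m{2k}\int_0^tf(R_{\underline s,l})ds$.

Consider next the jump term. Suppose no two jumps are within $H$ of each other, and none is within $H$ of $0$ or $t$. A Riemann sum then gives
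$$\frac m{2k}\int_0^tf(R_s^d)ds=r\sum_{0<s\le t}\int_0^1f(g\Delta X_s)dg+O_*(k^{-1}).$$
The excluded event has probability at most $CH$, and both sides are $O_*(1)$. It contributes at most $CH^{1/8}\le Cm^{-1/16}$ in $L_4$. For $f=f_0$ the sum on the right is itself $O_*(m^{-1/16})$.

Finally, $f(R_s^c)=\frac12f''(0)(R_s^c)^2+O_*(u_0^2/m)$. At a grid time $s$, the variable $(R_s^c)^2-\int g^2v-2\tau^2/l$ is $O_*(m^{-1/2})$, is $\mathcal F_{s+H}$-measurable, and is centered given $\mathcal F_s$. Split the grid into $11k$ residue classes and apply Burkholder's inequality to each. This yields
$$\frac m{2k}\int_0^t(R_s^c)^2ds=\frac r3I_t+\frac{m\tau^2t}{rk^2}+O_*(m^{-1/4}).$$
Summing with the weights $w_r$ proves the claim for $t\le1-H$.

For $t>1-H$, the integral is a fixed affine combination of its values at five times in $[1-3H,1-H]$. The claim follows because $\|A_t-A_s\|_4\le C|t-s|^{1/4}$. ∎

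**Lemma 4.**

*(a) Let $t\in[0,1/2]\cup\{1\}$. Each of the errors $e=\hat v_t-v_t-b$, $\hat I_t-I_t-bt$, $\hat J_t-J_t+bt$ satisfies $E[e|\mathcal F_0]=O_*(m^{-7/8})$ and $\|e\|_4\le Cm^{-1/256}$. So does $\hat v_t^\pm-v_t-b$ for $t\in[1/3,2/3]$.*

*(b) The error $e=\Psi^{(4)}-\beta\Psi^{(6)}$ satisfies $\|E[e|\mathcal F_0]\|_1\le Cm^{-3/4}$ and $\|e\|_2\le Cm^{-1/256}$.*

**Proof.** (a) The function $\mu_t=E[v_t|\mathcal F_0]$ is smooth, with derivatives $O_*(1)$. By Lemma 2, for all $t\in[0,1]$, the conditional means of $S_t(f_0)$ and $S_t(f_2)$ given $\mathcal F_0$ are $\mu_t+b$ and $\mu_t+\kappa_2$ up to $O_*(m^{-7/8})$. Here rounding to the grid costs $O_*(m^{-1})$, and extrapolation near $t=1$ costs $O_*(H^2)$. Smoothing with $K$ costs $O_*(\varpi^{64})=O_*(m^{-1})$. This proves the bounds on conditional means.

The $L_4$ bounds for $\hat I$ and $\hat J$ follow from Lemma 3 and (3.1). Put $\bar v_t^\pm=\int K(s)v_{t\pm\varpi s}ds$. Integration by parts and Lemma 3 give
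$$\Big\|\sup_t|\hat v_t^\pm-\bar v_t^\pm|\Big\|_4\le C\varpi^{-2}\int_0^1\|\hat I_s-I_s\|_4\,ds\le Cm^{-1/32}.\tag{A.5}$$
By Lemma 1(a), $\|\bar v_t^\pm-v_t\|_4\le C\varpi^{1/4}=Cm^{-1/256}$.

(b) Let $t\in[1/3,2/3]$. Since $\varpi>2H$, the variable $\hat v_t^-$ is $\mathcal F_{\underline t}$-measurable. By Lemma 2 and part (a),
$$E[S_t(f_4)\hat v_t^-|\mathcal F_0]=\kappa_4(\mu_t+b)$$
up to $Cm^{-7/8}$ in $L_1$.

Next, $E|R_{\underline t,l}|^{16/3}\le CH$ for $k\le l\le5k$, so $\|S_t(f_4)\|_{4/3}\le Cm^{1/8}$. Let $t'=t+\varpi s$ with $s\in[1,2]$. By Lemma 2 and Hölder's inequality, we may replace $S_{t'}(f_0)$ by $v_{\underline{t'}}+b$ in $E[S_t(f_4)S_{t'}(f_0)|\mathcal F_0]$ at a cost of $Cm^{-3/4}$ in $L_1$. The last formula of Lemma 2 now gives, to this accuracy,
$$E[S_t(f_4)\hat v_t^+|\mathcal F_0]=\int K(s)\{\kappa_4(\mu_{t+\varpi s}+b)+\beta\kappa_6e^{\alpha\varpi s}\}ds=\kappa_4(\mu_t+b)+\beta\kappa_6.$$
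Subtract the two displays, integrate over $t$, and use Lemma 2 for $f_6$. This proves the first bound.

For the second, let $D_t=\hat v_t^+-\hat v_t^-$. We have $\|D_t\|_4\le C$. Also $\partial_t\hat v_t^\pm=\varpi^{-2}\int K''(s)\hat I_{t\pm\varpi s}ds$, so $\|\partial_tD_t\|_4\le C\varpi^{-2}$. Integration by parts and Lemma 3 give
$$\Big\|\Psi^{(4)}-\int_{1/3}^{2/3}D_t\,dJ_t^{(4)}\Big\|_2\le Cm^{-1/32}.$$
By (A.5), we may replace $D$ by $\bar v^+-\bar v^-$ at the same cost.

If no two jumps are within $2\varpi$ of each other, Lemma 1(a) gives $\bar v_s^+-\bar v_s^-=\beta(\Delta X_s)^2+O_*(\varpi^{1/3})$, uniformly over jump times $s\in[1/3,2/3]$. The excluded event has probability at most $C\varpi$ and contributes $C\varpi^{1/4}$ in $L_2$. So $\Psi^{(4)}$ is within $Cm^{-1/256}$ of $\beta(J^{(6)}_{2/3}-J^{(6)}_{1/3})$ in $L_2$. By Lemma 3, so is $\beta\Psi^{(6)}$. ∎

We turn to Step 3. Put $s_r=v_0+\tau^2d_r$ and $\bar g=\psi_r^{-1/2}g$, so that $\int\bar g^2=1$.

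Let $\varphi$ be the characteristic function of the difference of two noise variables. Near zero, $\log\varphi(x)=-\tau^2x^2+cx^4+O(x^6)$ with $|c|\le C$. Hence, for $1\le y\le6u$, the noise part of $\xi_{t,r}$ has characteristic function
$$\varphi\Big(\frac y{rk\sqrt{\psi_r}}\Big)^{rk}=e^{-y^2\tau^2d_r/2}(1+y^4\delta_r)+O(m^{-3/4}),\tag{A.6}$$
where $\delta_r=O(m^{-1/2})$ is free of $y$.

The window contains a jump with probability $O(H)$. By Lemma 1(a) and $\sigma^2\ge\underline c$, the conditional second moment of $\int\bar g_s(\sigma_s-\sigma_t)dB_s$ given $\mathcal F_t$ is $O_*(H)$. So, for any window inside one day,
$$E[\cos(y\xi_{t,r})|\mathcal F_t]=e^{-y^2(v_t+\tau^2d_r)/2}+O_*(m^{-1/5}).\tag{A.7}$$

**Lemma 5.** *Let $\mathcal G=\{\chi=1,\ \max_r|\hat s_r-s_r|\le m^{-1/13}\}\in\mathcal F_0$. Then $P(\{\chi=1\}\setminus\mathcal G)\le Cm^{-2/3}$ and $\operatorname{ave}\chi\ge3/4-o_p(1)$.*

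**Proof.** By (A.7) and Burkholder's inequality,
$$|\hat\varphi_r-e^{-s_r/2}|\le O_*(m^{-1/12})+\sup_{-\ell\le s\le0}|v_s-v_0|.\tag{A.8}$$
Let $\mathcal E$ be the event that $[-2\ell,0]$ contains at least two jumps, or that $[-\ell-k_0/m,-\ell]\cup[-k_0/m,0]$ contains a jump. As $\ell\asymp m^{-1/3}$, we have $P(\mathcal E)\le Cm^{-2/3}$.

Outside $\mathcal E$, let $L$ be the only jump in $[-\ell,0]$, or zero if there is none. Then $\Xi=L+O_*(m^{-1/6})$. If also $\chi=1$, then $L^2=O_*(m^{-1/6})$, and by Lemma 1(a) the supremum in (A.8) is $O_*(m^{-1/6})$. The logarithm is Lipschitz on $[e^{-s_*/2}/2,1]$. Markov's inequality with a high moment now gives the first claim.

With probability tending to one, $[-2\ell,0]$ has no jump. On that event $\Xi=O_*(m^{-1/6})$, and the right side of (A.8) is $O_*(m^{-1/12})$. Since $d_r\le3$, the inequality $v_0\le M$ implies $s_r\le s_*-1$. Hence $P(\chi=0,\,v_0\le M)\to0$. Finally, $\operatorname{ave}1\{v_0>M\}\le1/4+o_p(1)$ by Lemma 1(c). ∎

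The next lemma sharpens (A.7) near the opening, where the martingale part of the variance is small. Put $T=(2N_1+1)H\asymp m^{-2/5}$ and $a_1=(\alpha-1)v_0+\eta$.

**Lemma 6.** *For grid times $0\le t\le T-H$ and $1\le y\le6u$,*
$$E[\cos(y\xi_{t,r})|\mathcal F_0]=e^{-y^2s_r/2}\Big\{1+t\,\Omega(y)-\frac{y^2a_1rk}{2m}+y^4\delta_r'+\Upsilon_r(y)\Big\}+O_*(m^{-3/4}).$$
*Here $\Omega(y)$, $\delta'_r$ and $\Upsilon_r(y)$ do not depend on $t$. Moreover $\delta_r'=O_*(m^{-1/2})$ does not depend on $y$, and $|\Upsilon_r(y)|\le Cm^{-1/2}$.*

**Proof.** Let $t_1=t+2rk/m$. We compute the conditional mean of $\cos(y\int\bar g\,dX)$ by conditioning further on the jumps in $(0,t_1]$. These are independent of $\mathcal F_0$ and $(B,W)$. Two or more jumps occur with probability $O(T^2)$. Note that $T^2$ times any power of $\log m$ is $O(m^{-3/4})$.

*No jump.* This case has probability $1-\lambda t_1+O(T^2)$. Let $v^\circ$ solve (2.1) with $J=0$. A day without jumps has positive probability, independently of $(v_0,Z)$, so $v^\circ\ge\underline c$ a.s. By (2.1),
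$$v_s^\circ=v_0+\Pi_s+O_*(s^2),\qquad\Pi_s=a_1s+\nu(Z_s^2-s)=O_*(s).$$
With $\sigma=\sqrt{v_0}$ and $N=\int\bar g\,dB$, it follows that
$$\int\bar g\sqrt{v^\circ}\,dB=\sigma N+\frac1{2\sigma}\int\bar g\,\Pi\,dB+O_*(T^2).$$
The martingale $E[e^{\mathrm iy\sigma N}|\mathcal F_s]$ has differential equal to itself times $\mathrm iy\sigma\bar g_sdB_s$. The Itô isometry therefore gives
$$E\Big[e^{\mathrm iy\sigma N}\int\bar g\,\Pi\,dB\,\Big|\,\mathcal F_0\Big]=\mathrm iy\sigma\int\bar g_s^2\,E[\Pi_se^{\mathrm iy\sigma N}|\mathcal F_0]\,ds.$$
The pair $(Z_s,N)$ is Gaussian with covariance $\rho\int_t^s\bar g$, so
$$E[\Pi_se^{\mathrm iy\sigma N}|\mathcal F_0]=e^{-y^2v_0/2}\Big\{a_1s-\nu\rho^2y^2v_0\Big(\int_t^s\bar g\Big)^2\Big\}.$$
Also $\int\bar g_s^2s\,ds=t+(rk+1/2)/m$. A first-order expansion of the exponential shows that the conditional mean in this case is
$$e^{-y^2v_0/2}\Big\{1-\frac{y^2a_1}2\Big(t+\frac{rk}m\Big)+y^4\delta_r''\Big\}+O_*(y^2T^2),\qquad\delta_r''=\frac{\nu\rho^2v_0}2\int\bar g_s^2\Big(\int_t^s\bar g\Big)^2ds=O_*(H).$$

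*One jump.* Its time $s'$ and size $L$ have measure $e^{-\lambda t_1}ds'F(dL)$, of total mass $O(T)$. Now $v_s=v_s^\circ+\beta L^2e^{\alpha(s-s')}1\{s\ge s'\}$. This differs from $v_0+\beta L^21\{s\ge s'\}$ by $(1+L^2)O_*(T)$. The conditional mean is thus $e^{-y^2v_0/2}\pi_y(s',L)+y(1+L^2)O_*(T)$, where
$$\pi_y(s',L)=\cos(y\bar g_{s'}L)\exp\Big(-\frac{y^2\beta L^2}2\int_{s'}^{t_1}\bar g^2\Big).$$
We have $|\pi_y|\le1$, and $\pi_y=e^{-y^2\beta L^2/2}$ for $s'\le t$.

Add the cases and multiply by (A.6). The lemma follows with $\delta_r'=\delta_r+\delta_r''$ and
$$\Omega(y)=\int(e^{-y^2\beta L^2/2}-1)F(dL)-\frac{y^2a_1}2,\qquad\Upsilon_r(y)=\int_t^{t_1}\!\!\int\{\pi_y(s',L)-1\}F(dL)\,ds'.\qquad∎$$

**Lemma 7.** *The error $e=\chi(V-v_0)$ satisfies $\|E[e|\mathcal F_0]\|_1\le C/(\sqrt m\log m)$ and $\|e\|_2\le Cm^{-1/25}$.*

**Proof.** On $\{\chi=1\}$ we have $e^{a^2u^2\hat s_r/2}\le m^{1/100}$ for $a\le6$, and hence $|V_{t,r}|\le Cm^{1/100}$. By Lemma 5 and Hölder's inequality, the event $\{\chi=1\}\setminus\mathcal G$ contributes at most $Cm^{1/100-3/5}$ in $L_1$ and $Cm^{1/100-1/6}$ in $L_2$. Both are negligible, so we work on $\mathcal G$.

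Put $\varepsilon_a=\exp\{-a^2u^2(s_r-\hat s_r)/2\}=1+O(u^2m^{-1/13})$. By (3.3) and Taylor's formula,
$$\hat s_r+\frac2{u^2}\sum_ac_{6,a}(1-\varepsilon_a)=s_r+O(u^{12}m^{-7/13}).\tag{A.9}$$
In the combination $2V_{t,r}-V_{2t,r}$, the term $t\,\Omega(y)$ of Lemma 6 cancels. Therefore
$$E[2V_{t,r}-V_{2t,r}|\mathcal F_0]=s_r+\sum_ac_{6,a}\varepsilon_a\Big\{a^2\frac{a_1rk}m-2a^4u^2\delta_r'-\frac{2\Upsilon_r(au)}{u^2}\Big\}+O_*(u^{12}m^{-7/13}).$$
Replacing $\varepsilon_a$ by 1 costs $O_*(u^4m^{-1/2-1/13})$. The term in $\delta_r'$ then vanishes by (3.3). The term in $\Upsilon_r$ is $O(m^{-1/2}/\log m)$. So the conditional mean equals
$$v_0+\tau^2d_r+a_1rk/m+O_*(m^{-1/2}/\log m).$$
The weights $w_r'$ remove the second and third terms. This proves the first bound.

For each $r$, the average in $V$ is a combination of $V_{jH,r}$, $j\le2N_1$, with coefficients that sum to one and are bounded by $2/N_1$. The windows are disjoint. Thus the martingale differences $V_{jH,r}-E[V_{jH,r}|\mathcal F_{jH}]$ contribute at most $Cm^{1/100}N_1^{-1/2}\le Cm^{-1/25}$ in $L_2$. By (A.7), (A.9) and $\|v_{jH}-v_0\|_2\le CT^{1/2}$, the remaining terms satisfy
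$$\|1_{\mathcal G}(E[V_{jH,r}|\mathcal F_{jH}]-s_r)\|_2\le Cm^{1/100-1/5}.$$
Since $\sum_rw_r's_r=v_0$, the second bound follows. ∎

**Proof of Theorem 1.** Put $r_{n,m}=(n\log m)^{-1/2}+m^{-3/4}$. By Lemma 3, $\operatorname{ave}\Psi^{(6)}=\kappa_6/3+o_p(1)$, and $\kappa_6\ge\kappa_4^2/\kappa_2$ is bounded away from zero. Lemma 4(b) and (A.2) give $\hat\beta-\beta=O_p(r_{n,m})$.

Let $p^b=(\eta^b,\alpha,\omega^b,\gamma)^T$. By Proposition 1(c),
$$\hat v_t-(1-t)\hat v_0-\beta\hat J_t-x_t^Tp^b=U_t+\mathsf e_t,$$
where $\mathsf e_t$ is a bounded linear combination of the errors in Lemma 4(a). The measure defining $\mathcal L_0$ has mass at most $Cm^{1/512}$. Hence $\|\mathcal L_j\mathsf e\|_4\le Cm^{-1/512}$ and $E[\mathcal L_j\mathsf e|\mathcal F_0]=O_*(m^{-3/4})$.

Next, $\mathcal L_1U=0$, and $\mathcal L_0U$ is centered and independent of $\mathcal F_0$. Since $0\le E[U_sU_t]\le2\nu^2s^2$ for $s\le t$,
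$$E(\mathcal L_0U)^2\le\frac C{\log^2m}\int_{t_0}^{1/2}\frac{dt}t\le\frac C{\log m}.$$
The instrument $z$ is $\mathcal F_0$-measurable, with $\|z-v_0\|_4\to0$. Also $E[\mathcal L_jJ|\mathcal F_0]=\kappa_2$ and $J\ge0$, so $\operatorname{ave}(1,z)^T\mathcal L_j\hat J=O_p(1)$. By (A.2), the left sides of (3.2), evaluated at $p^b$, are therefore $O_p(r_{n,m})$.

Lemma 4(a) and $\|I_t-tv_0\|_2\le Ct^{3/2}$ show that, up to terms vanishing in $L_2$,
$$\mathcal L_0x=(1,v_0,0,0)^T,\qquad\mathcal L_1x=(0,I_1,1,v_0)^T.$$
So, up to sign, the coefficient matrix of (3.2) is
$$\begin{pmatrix}\mathsf M&0\\O_p(1)&\mathsf M\end{pmatrix}+o_p(1),\qquad\mathsf M=\operatorname{ave}\begin{pmatrix}1&v_0\\v_0&v_0^2\end{pmatrix}.$$
Its inverse is $O_p(1)$ by Lemma 1(c). Thus $\tilde p-p^b=O_p(r_{n,m})$.

Lemma 4(a) and (A.2) also give $\operatorname{ave}\hat J_1=\operatorname{ave}J_1-b+O_p(r_{n,m})$. The map $\Gamma$ is smooth, and it is affine in its third argument. By Proposition 1(c),
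$$\tilde\theta=\theta+\{(1-\phi+\beta^g)b+(1-\gamma)\varrho_2\beta(\operatorname{ave}J_1-\kappa_2)\}e_1+O_p(r_{n,m}).$$

Finally, $\chi$ is $\mathcal F_0$-measurable. Lemmas 4(a), 5 and 7 with (A.2) give
$$\hat b-b=\frac{\operatorname{ave}\chi\{(\hat v_0-v_0-b)-(V-v_0)\}}{\operatorname{ave}\chi}=O_p\Big(r_{n,m}+\frac1{\sqrt m\log m}\Big).$$
Substitution in (3.4) proves (3.5) and the claim on the last three coordinates. The rate follows because $\operatorname{Var}J_1=\kappa_4$. ∎

### A.3 Proof of Theorem 2

If $n=o(m\log^2m)$, the remainder in (3.5) is $o_p(n^{-1/2})$. The $J_{i,1}$ are i.i.d. with mean $\kappa_2$, variance $\kappa_4$ and bounded fourth moment. Also $\varsigma$ is bounded away from zero and infinity on $\mathcal P$. Lyapunov's theorem gives (3.6) along every sequence of models. Lemma 3 gives $\hat\kappa_4-\kappa_4=o_p(1)$, and Slutsky's theorem yields the last claim. ∎

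### A.4 Proof of Theorem 3

In this proof, constants may also depend on $P_*$ and $\mathcal N$.

*Step 1: the effect of extra jumps.* Equation (2.1) is linear in $(v,J)$. An extra jump of size $x$ at time $t$ therefore raises $\sigma_s^2$ by $x^2\pi(t,s)$, with $\pi$ deterministic and zero for $s<t$. For the rest of that day, $\pi(t,s)=\beta e^{\alpha(s-t)}$. On each later day the opening response is multiplied by the solution of $a(s)=1-s+\gamma s^2+\alpha\int_0^sa$. This solution is nonnegative and bounded, and $a(1)=\phi<1$. Hence
$$0\le\pi\le C,\qquad\int\pi(t,s)\,ds\le C.$$

Let $\mathbf Y\in\mathbb R^{nm}$ be the data and $\mathbf e_s=(1\{j/m\ge s\})_{j\le nm}$. Let $\mathsf E$ be the diagonal projection onto the non-integer times. Since $\rho=0$, the vector $\mathbf Y$ is Gaussian given $\sigma_0$, $W$ and the jumps. Its mean is $\sum_s\Delta X_s\mathbf e_s$ and its covariance is $\int_0^n\sigma_s^2\mathbf e_s\mathbf e_s^Tds+\tau^2\mathsf E$.

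Define a random vector $\mathbf a$ by drawing $t$ uniformly from $(0,n]$ and then drawing
$$\mathbf a\sim N(\mathbf e_t,\mathsf D_t),\qquad\mathsf D_t=\int_0^n\pi(t,s)\mathbf e_s\mathbf e_s^Tds.$$
For a finite measure $G$, let $Q[G]$ be the data law when $F_*$ is replaced by $F_*+G$. The preceding description shows that
$$Q[G]\text{ is the law of }\mathbf Y^*+\sum_jx_j\mathbf a_j.\tag{A.10}$$
Here $\mathbf Y^*\sim Q[0]$, the $x_j$ form a Poisson process with intensity $nG$, the $\mathbf a_j$ are copies of $\mathbf a$, and all of these are independent. Because $\sigma^2\ge\underline c$, the law $Q[0]$ has a convolution factor $N(0,\Sigma)$ with the nonsingular covariance
$$\Sigma=\underline c\int_0^n\mathbf e_s\mathbf e_s^Tds+\tau^2\mathsf E.$$

*Step 2: smoothness in the jump size.* Write $|\mathbf x|_\Sigma^2=\mathbf x^T\Sigma^{-1}\mathbf x$. Given $s$, let $\bar{\mathbf e}$ be the average of $\mathbf e_{s'}$ over an interval of length $m^{-1/2}$ that contains $s$ and lies in the same day $(i-1,i]$. By Jensen's inequality,
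$$(\mathbf x^T\bar{\mathbf e})^2\le\underline c^{-1}\sqrt m\;\mathbf x^T\Sigma\mathbf x\quad\text{for all }\mathbf x.$$
The vector $\mathbf e_s-\bar{\mathbf e}$ vanishes at integer times. It has at most $\sqrt m+1$ nonzero entries, each bounded by one. So
$$\{\mathbf x^T(\mathbf e_s-\bar{\mathbf e})\}^2\le\tau^{-2}(\sqrt m+1)\,\mathbf x^T\Sigma\mathbf x.$$
Hence $|\mathbf e_s|_\Sigma^2\le C\sqrt m$. The bounds on $\pi$ then give $\operatorname{tr}(\Sigma^{-1}\mathsf D_t)\le C\sqrt m$ and $\mathsf D_t\le C\Sigma$. By Gaussian concentration, $\|\,|\mathbf a|_\Sigma\|_p\le C(m^{1/4}+\sqrt p)$, with $C$ free of $p$.

Let $0\le\Phi\le1$ be measurable, and put $f_G(x)=E\Phi(\mathbf Y+x\mathbf a)$, with $\mathbf Y\sim Q[G]$ independent of $\mathbf a$. The $p$th derivative of the $N(0,\Sigma)$ density in direction $\mathbf a$ has $L_1$ norm $|\mathbf a|_\Sigma^p\,E|\mathrm{He}_p(N)|\le\sqrt{p!}\,|\mathbf a|_\Sigma^p$. Here $\mathrm{He}_p$ is the Hermite polynomial and $N$ is standard normal. Thus, for some $C'\ge1$ and all $G$, $\Phi$ and $p\ge1$,
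$$\|f_G^{(p)}\|_\infty\le\{C'p(\sqrt m+p)\}^{p/2}.\tag{A.11}$$

*Step 3: a difference formula.* For smooth $f$, $\Delta>0$ and $p=2q+2$,
$$\Big|\sum_{a=1}^qc_{q,a}\{f(a\Delta)+f(-a\Delta)-2f(0)\}-\Delta^2f''(0)\Big|\le\Delta^p\|f^{(p)}\|_\infty.\tag{A.12}$$
To see this, let $\mathsf p$ be the even polynomial of degree at most $2q$ that interpolates $f(x)+f(-x)$ at $0,\pm\Delta,\dots,\pm q\Delta$. By (3.3), the sum in (A.12) equals $\Delta^2\mathsf p''(0)/2$. Both functions are even, so their first derivatives also agree at zero. The Hermite remainder formula gives
$$|f(x)+f(-x)-\mathsf p(x)|\le\frac{2\|f^{(p)}\|_\infty}{p!}\,x^2\prod_{a=1}^q|x^2-a^2\Delta^2|.$$
Divide by $x^2$, let $x\to0$, and use $2(q!)^2\le p!$.

*Step 4: the two models.* Take $q=\lceil\log n\rceil$, $p=2q+2$ and $\Delta^{-2}=e^2C'p(\sqrt m+p)$. Then $q\Delta\le1$. For a small fixed $\lambda_0\in(0,1)$, let $G^+$ and $G^-$ be the positive and negative parts of
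$$\lambda_0\sum_{a=1}^qc_{q,a}(\delta_{a\Delta}+\delta_{-a\Delta}),$$
where $\delta_x$ is the unit mass at $x$. Both measures live on $[-1,1]$ and have mass at most $7\lambda_0$. By (3.3),
$$\int x^2d(G^+-G^-)=2\lambda_0\Delta^2=:b_*.$$

Let $P^+$ be $P_*$ with Lévy measure $F_*+G^+$. Let $P^-$ have Lévy measure $F_*+G^-$, initial variance $\sigma_0^2+b_*$, and coefficients $\omega_1-b_*$ and $\omega_2-(1-\alpha+\beta)b_*$. Proposition 1(c) gives
$$\omega^g(P^-)-\omega^g(P^+)=(1-\phi+\beta^g)b_*\ge2c\,a_{n,m}.$$

Let $\sigma^2$ be the variance process underlying $Q[G^-]$. Then $\sigma_s^2+b_*\int_0^s\pi(t,s)dt$ solves (2.2) with $J_t+b_*t$ in place of $J_t$. By Proposition 1(c), the variance under $P^-$ is
$$\sigma_s^2+b_*\Big\{1+\int_0^s\pi(t,s)dt\Big\}.$$
Since $\pi\ge0$, both models have variance at least $\underline c$. Both therefore belong to $\mathcal N$ when $\lambda_0$ is small. Moreover
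$$nE[\mathbf a\mathbf a^T]=\int_0^n\Big\{1+\int_0^s\pi(t,s)dt\Big\}\mathbf e_s\mathbf e_s^Tds.$$
So the data law under $P^-$ is $Q^-=Q[G^-]*N(0,nb_*E[\mathbf a\mathbf a^T])$.

*Step 5: their distance.* Let $G^z=\lambda_0\Delta^2z^{-2}(\delta_z+\delta_{-z})$. By (A.10) and convergence of characteristic functions, $Q[G^-+G^z]\to Q^-$ weakly as $z\to0$.

Put $G_s=sG^++(1-s)(G^-+G^z)$. Differentiating the convolution exponential in (A.10) gives
$$\frac d{ds}\int\Phi\,dQ[G_s]=n\int\{f_{G_s}(x)-f_{G_s}(0)\}\,(G^+-G^--G^z)(dx).$$
Apply (A.12) to $G^+-G^-$, and apply it with $q=1$ and step $z$ to $G^z$. The terms in $f_{G_s}''(0)$ cancel. By (A.11), the derivative is at most
$$n\lambda_0\big[e^{-p}+\Delta^2z^2\{4C'(\sqrt m+4)\}^2\big]$$
in absolute value. Integrate over $s\in[0,1]$, take $\Phi$ continuous, and let $z\to0$. The total variation distance between $Q[G^+]$ and $Q^-$ is then at most $ne^{-p}\le1/(3n)$.

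The events $\{|\check\omega-\omega^g(P^\pm)|<c\,a_{n,m}\}$ are disjoint. So the two error probabilities sum to at least $1-1/(3n)$, which proves the last assertion. ∎

### A.5 Proof of Theorem 4

Fix $R>0$. Let $\psi(x)=x^2\wedge R$ and $F_s=(1+s\psi)F_*$, and keep all other components of $P_*$. For small $|s|$ the measures $F_s$ and $F_*$ are equivalent, and the model lies in $\mathcal N$.

Consider the richer experiment that records, for each day, the jumps, the increments of $(B,W)$, an infinite noise sequence and an independent copy of $\sigma_0^2$. These records are i.i.d., and the data are a function of them for every $m$. One record has likelihood ratio
$$e^{-s\int\psi\,dF_*}\prod_{\text{jumps}}\{1+s\psi(L)\}.$$
This family is differentiable in quadratic mean at $s=0$, with information $\mathcal I=\int\psi^2dF_*>0$. By (2.3), the derivative of $\omega^g$ in $s$ is $\dot\omega=(1-\gamma)\varrho_2\beta\int x^2\psi\,dF_*$.

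We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For such a family, any estimators and any bowl-shaped loss $\mathsf l$, it states that
$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{s\in\mathcal H/\sqrt n}E_s\,\mathsf l\{\sqrt n(\check\omega-\omega^g(s))\}\ge E\,\mathsf l\{N(0,\dot\omega^2/\mathcal I)\}.$$
Take $\mathsf l=1\{|\cdot|>x\}$ and let $R\to\infty$. Then $\dot\omega^2/\mathcal I\to\varsigma^2(P_*)$. ∎

### A.6 Proof of Corollary 1

Theorems 1 and 2 give the upper bound in (a) and sufficiency in (b) and (c). If $n\le m^A$, then $a_{n,m}\ge c/(\sqrt m\log m)$ for some $c>0$. Theorems 3 and 4 then give the lower bound in (a).

Suppose $n\ge Rm\log^2m$ along a subsequence, for a fixed $R>0$. The function $\sqrt n/\log n$ is eventually increasing, and $\sqrt n/\log^2n\to\infty$. Hence $\liminf\sqrt n\,a_{n,m}\ge\sqrt R$ along that subsequence.

If $n/(m\log^2m)$ is unbounded, it follows that $\sqrt n\,a_{n,m}\to\infty$ along a subsequence. Theorem 3 then gives necessity in (b).

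For (c), suppose $n/(m\log^2m)\not\to0$. Along a subsequence, $\sqrt n\{\omega^g(P^-)-\omega^g(P^+)\}$ is bounded away from zero. Let $\check\omega$ be the first coordinate of an estimator satisfying (3.6) uniformly. The event $\{\check\omega\le\omega^g(P^-)\}$ has probability tending to $1/2$ under $P^-$. Under $P^+$ its probability has lower limit greater than $1/2$. This contradicts the total variation bound in Theorem 3. ∎

## References

Belomestny, D. and Reiss, M. (2006). Spectral calibration of exponential Lévy models. *Finance and Stochastics*, 10:449–474.

Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Annals of Statistics*, 42:2026–2057.

Hansen, P. R., Huang, Z., and Shek, H. H. (2012). Realized GARCH: a joint model for returns and realized measures of volatility. *Journal of Applied Econometrics*, 27:877–906.

Hansen, P. R. and Lunde, A. (2014). Estimating the persistence and the autocorrelation function of a time series that is measured with error. *Econometric Theory*, 30:60–93.

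Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications*, 119:2249–2276.

Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics*, 42:1131–1144.

Jacod, J. and Todorov, V. (2010). Do price and volatility jump together? *Annals of Applied Probability*, 20:1425–1469.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Annals of Statistics*, 42:1029–1069.

Kim, D., Shin, M., and Wang, Y. (2023). Overnight GARCH-Itô volatility models. *Journal of Business & Economic Statistics*, 41. arXiv:2102.13467.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics*, 194:220–230.

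Oh, M. and Kim, D. (2021). Effect of the U.S.–China trade war on stock markets: a financial contagion perspective. arXiv:2111.09655.

Song, X. (2026). Network realized GARCH–Itô models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics*, 222:393–410. arXiv:1907.01175.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. *Bernoulli*, 12:1019–1043.
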